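# A complexity dichotomy for scheduling stretched coupled-tasks with compatibility constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which stretch factors make the makespan problem for stretched coupled-tasks hard. Fix any set of task types, together with the pairs of types that may be compatible. An explicit local test on the types decides whether the problem is polynomial or is NP-hard to approximate within some constant. On quasi split graphs, for example, the polynomial ratios between the two stretch factors are exactly those in $[3,4)\cup[6,7)$, unless P = NP. With unary stretch factors and any fixed positive bound on the number of tasks failing the test, the problem is equivalent to Exact Matching. On quasi split graphs with a fixed number $k$ of long tasks, we give a randomized algorithm whose exponent $k+O(1)$ is optimal up to an additive constant under the randomized Strong Exponential-Time Hypothesis.

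**Keywords:** coupled-task, compatibility graph, complexity dichotomy, exact matching.

## 1 Introduction, motivation, model

A radar measurement uses the processor twice, to send a pulse and to receive its echo, with a fixed wait in between. Shapiro (1980) modelled such a measurement as a coupled-task. A coupled-task $t$ is *stretched* if its two sub-tasks and its idle time all have the same length $\alpha(t)$, a positive integer called its *stretch factor*. A compatibility graph $G_c$ specifies which tasks may be in progress together. The problem of minimizing the makespan of $n$ such tasks on one processor is written $1|\alpha,G_c|C_{max}$.

This problem is NP-hard on complete graphs (Orman and Potts 1997). Darties et al. (2016) used matchings to solve it on chains, and on 1-stage bipartite graphs of in-degree at most two. They proved NP-hardness on stars, and on 1-stage bipartite graphs with factors $1,2,3,6$. Giroudeau et al. (2016) gave an inapproximability bound for factors $1,2+\epsilon,9$. They also proved NP-hardness on quasi split graphs with factors $1$ and $4$, and gave a $5/4$-approximation for that topology. Each of these reductions chooses its own numbers. We ask which numbers cause the hardness, and how many tasks must carry them.

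The *span* of a task $t$ is the half-open interval of length $3\alpha(t)$ from its start to its completion. In a valid schedule the sub-tasks are disjoint, and any two tasks whose spans meet are adjacent in $G_c$. Spans can meet in only two ways (Darties et al. 2016, Remark 1):

- Two tasks of equal factor $s$ form a *pair*, of length $4s$ and with no idle time.
- A task $x$ lies in the idle time of a task $y$ with $3\alpha(x)\le\alpha(y)$. Then $y$ *contains* $x$, and $x$ is *hidden*.

We therefore keep two kinds of links in $G_c$: *edges* between equal factors, and *arcs* $x\to y$ with $3\alpha(x)\le\alpha(y)$. A paired task contains nothing and belongs to only one pair. The *gain* of a schedule is the sum of $3\alpha(x)$ over the hidden tasks $x$, plus $2s$ for each non-hidden pair of factor $s$. Then
$$C_{max}\ \ge\ 3\sum_t\alpha(t)-\text{gain},\tag{1}$$
with equality once the gaps between spans are closed.

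A graph on $X\cup Y$ is *1-stage bipartite* if all its links are arcs from $X$ to $Y$. It is *quasi split* if it is connected, $X$ induces a connected non-complete graph of edges, and all other links are arcs from $X$ to $Y$. In the latter case the $X$-tasks share one factor, and we call the $Y$-tasks *long*.

A *pattern* $H$ is a finite or infinite graph whose vertices carry stretch factors, with edges and arcs as above. Loops are allowed and count as edges. An *$H$-instance* is an instance whose tasks can be mapped to $V(H)$ so that factors and adjacency are preserved. Every compatibility graph is itself a pattern.

Let $y$ be a vertex of a pattern and put $\lambda=\alpha(y)$. Let $S(y)$ be the set of factors of the in-neighbours of $y$, and let $\mu=\min S(y)$, with $\min\emptyset=\infty$. Let $P(y)$ be the set of $s\le\lambda/4$ such that some edge of factor $s$ has its ends among the in-neighbours of $y$. We call $y$ *wide* if $6\mu\le\lambda$ or $P(y)\ne\emptyset$, and *narrow* otherwise. For wide $y$, put
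$$r=\Big\lfloor \frac{\lambda}{3\mu}\Big\rfloor,\qquad m_j=\max\{3s:\ s\in S(y),\ 3sj\le\lambda\}\quad(1\le j\le r).$$
A wide vertex is **critical** if at least one of the following holds, and *regular* otherwise.

- **(C1)** $m_1+\dots+m_r>\lambda$.
- **(C2)** Some $s\in P(y)$ satisfies $\lambda<6s$ or $\lambda\ge4s+3\mu$.
- **(C3)** $y$ has an incident edge or an outgoing arc.

We prove that a pattern with a critical vertex is hard (Theorem 1), and that every other pattern is polynomial (Theorem 2). Corollary 1 makes this explicit for four topologies. Our degree bounds and inapproximability constants depend on the pattern, so they do not replace the explicit ones in the papers above.

We then bound the number of critical tasks (Theorems 3 and 4). This leads to Exact Matching (Papadimitriou and Yannakakis 1982): does a graph with red and blue edges have a perfect matching with a prescribed number of red edges? That problem has a randomized polynomial algorithm (Mulmuley et al. 1987). Du (2026) has announced a deterministic one for bipartite graphs, but none is known for general graphs (see Goel 2026).

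## 2 Complexity and algorithmic results

We write ETH for the Exponential-Time Hypothesis and SETH for its strong form.

**Theorem 1.** *Let $H$ be a pattern with a critical vertex. There is an $\varepsilon>0$ such that approximating $1|\alpha,G_c|C_{max}$ within $1+\varepsilon$ on $H$-instances is NP-hard. Under ETH, these instances cannot be solved in time $2^{o(n)}$. Both statements hold with degrees and stretch factors bounded by a constant depending on $H$.*

*Proof.* We reduce from 3-Dimensional Matching. The input is a set $T\subseteq A\times B\times C$, where $|A|=|B|=|C|=q$ and each element $e$ lies in $d(e)\in\{1,2,3\}$ triples. We use two known facts.

- For some $\gamma>0$, it is NP-hard to distinguish inputs with a perfect matching from inputs whose matchings all have size at most $(1-\gamma)q$ (Kann 1991, Petrank 1994).
- Under ETH, the existence of a perfect matching cannot be decided in time $2^{o(q)}$.

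The second fact follows from the sparsification lemma (Impagliazzo et al. 2001) and a linear-size reduction from 3-SAT. For that reduction, take the variable and clause components of Garey and Johnson (1979), with two tips per occurrence. Make three copies with rotated coordinates, and join the three copies of each tip by a triple, as in Dyer and Frieze (1986).

Suppose that some triples are declared *open*. Call $a\in A$ *faulty* if it lies in at least two open triples. Call $e\in B\cup C$ *faulty* if it lies in none.

*If $f$ elements are faulty, then $T$ has a matching of size at least $q-4f$.* To see this, keep at most one open triple through each $a$. At most $q$ triples remain, and they miss at most $4f$ elements of $B\cup C$. Let each covered element of $B\cup C$ choose a remaining triple through it. At least $(2q-4f)-q$ triples are chosen twice, and these are pairwise disjoint.

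Let $y$ be critical. In each case below we build an $H$-instance with $O(q)$ tasks, bounded degree and bounded factors, and a number $L=O(q)$, such that:

1. a perfect matching gives a schedule of length $L$;
2. a schedule of length $L+\Delta$ gives a set of open triples with $f\le15\Delta/2$, and hence a matching of size at least $q-30\Delta$.

The theorem then follows from the two facts.

In Cases 1 and 2, the tasks of type $y$ are called *hosts*. They are pairwise non-adjacent, and $L$ is their total length. Every other task has the type of an in-neighbour of $y$, and is *exposed* if no host contains it. An exposed task uses at least two time units outside the spans of the hosts. Thus the number $E$ of exposed tasks is at most $\Delta/2$. Each host has its own *fillers*, which are adjacent to that host and to no other.

**Case 1: (C1) holds.** Let $i$ be the least index with $m_1+\dots+m_i>\lambda$. Then $i\ge2$. Put $v=m_i$ and
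$$\theta_j=m_1+\dots+m_j+(i-j)v .$$
We have $\theta_0\le\lambda<\theta_{i-1}$. Let $j\le i-1$ be the least index with $\theta_j>\lambda$, and put $u=m_j\ge v$. Let $h$ be the largest integer with $m_1+\dots+m_j+hv\le\lambda$. The choices of $i$ and $j$ give $0\le h\le i-j-1$.

Take fillers of lengths $m_1,\dots,m_{j-1}$, and $h$ more of length $v$. Their total length $\ell$ satisfies
$$\ell+u\le\lambda,\qquad \ell+2v\le\theta_{j-1}\le\lambda,\qquad \ell+u+v>\lambda.\tag{2}$$

We now use the reduction scheme of Lenstra et al. (1990). Create a host with these fillers for each triple. Create one task of length $v$ for each element of $B\cup C$, and $d(a)-1$ tasks of length $u$ for each $a\in A$. Join the tasks of each element to the hosts of the triples through it.

Given a perfect matching, put two $v$-tasks in the host of each matched triple, and one $u$-task in each other host. All fillers fit by (2), so the length is $L$.

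Conversely, declare a triple open if its host contains the task of an element of $B\cup C$. The task of a faulty element of $B\cup C$ is then exposed. Fix $a\in A$, and suppose that no task of $a$ and no filler of its $d(a)$ hosts is exposed. By (2), each of these hosts contains at most one task of $a$, and contains none if its triple is open. So $a$ is not faulty. Hence $f\le E\le\Delta/2$.

**Case 2: (C2) holds.** Let $s$ satisfy (C2), and let $xx'$ be a corresponding edge of $H$. The fillers will be single tasks and adjacent couples of types $x,x'$. Apart from its host, a filler is adjacent only to its partner, if it has one. Counting $4s$ for a couple, we choose their total length $\ell$ so that
$$4s\le\lambda-\ell<6s.\tag{3}$$

- If $\lambda<6s$, use no filler.
- If $\lambda\ge7s$, put $i=\lfloor\lambda/s\rfloor$. One of $i-4$ and $i-5$ is a sum of threes and fours. Use the corresponding singles and couples of factor $s$.
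- Otherwise $4s+3\mu\le\lambda<7s$. Use as many singles of factor $\mu$ as leave $\lambda-\ell\ge4s$. At least one is used, so $\lambda-\ell<7s-3\mu$. Maximality gives $\lambda-\ell<4s+3\mu$. Adding these gives $\lambda-\ell<11s/2$.

We use the triangle gadget of Garey and Johnson (1979). Start with one vertex per element. For each triple $(a,b,c)$ and each $e\in\{a,b,c\}$, add new vertices $e^1,e^2,e^3$, the *outer* triangle $ee^1e^2$ and the *inner* triangle $e^1e^2e^3$. Also add the *central* triangle $a^3b^3c^3$. The resulting graph has no other triangles, and its degrees are at most six.

Give types $y,x,x'$ to the elements of $A,B,C$ respectively. Give $e^3$ the type of $e$, and give $e^1,e^2$ the other two entries of the list $y,x,x'$. There are $h=q+3|T|$ hosts and $2h$ other gadget tasks. Attach the fillers to every host.

A perfect matching partitions the gadget graph into triangles: take the outer and central ones for matched triples, and the inner ones for the others. By (3), this gives a schedule of length $L$.

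Conversely, by (3), a host containing all its fillers contains at most two gadget tasks. If it contains two, they form a pair, and we call the host *full*. Suppose that $h_1$ hosts are full, $h_0$ hosts miss a filler, and $E'$ gadget tasks are exposed. Then
$$2h-E'\le6h_0+2h_1+(h-h_0-h_1),$$
so $h-h_1\le E'+5h_0\le5E$. The full hosts and their pairs are therefore disjoint triangles missing at most $15E$ gadget vertices.

Declare a triple open if one of its outer triangles is among these. Suppose that a triple is open and that its nine new vertices are covered. Then its central triangle must be used, and hence so must all three outer ones. It follows that a faulty $a\in A$ has a missed new vertex in one of its triples. A faulty element of $B\cup C$ is itself missed. Hence $f\le15E\le15\Delta/2$.

**Case 3: (C3) holds and (C2) fails.** Since $y$ is wide and (C2) fails, $6\mu\le\lambda$. Let $z$ be the other end of the edge or arc in (C3). Put $\kappa=1$ and $g=2\lambda$ for an edge. Put $\kappa=\lfloor\alpha(z)/(3\lambda)\rfloor$ and $g=3\lambda$ for an arc.

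Create a task $y_\tau$ of type $y$ for each triple $\tau$. For each element of $B\cup C$, create a task whose type is an in-neighbour of $y$ of factor $\mu$. For each $a\in A$, create $d(a)-1$ *selectors* of type $z$. Join the tasks of each element to the tasks $y_\tau$ of the triples through it. Give each selector $\kappa-1$ private neighbours of type $y$.

A selector *absorbs* a task if it contains it or is paired with it. It has $\kappa$ places, and each absorption gains $g$. An absorbed $y_\tau$ contains nothing, since either it is paired or its in-neighbours are incompatible with the selector. Suppose that $D$ places are unused and that $E$ tasks of $B\cup C$ are not hidden. The gain is
$$g\big(\kappa(|T|-q)-D\big)+3\mu(2q-E).$$
Let $L$ be the right side of (1) when $D=E=0$. A perfect matching attains $L$: the selectors absorb their private neighbours and the tasks of the unmatched triples, and each remaining $y_\tau$ contains its two in-neighbours.

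Conversely, a schedule of length $L+\Delta$ has $D+E\le\Delta/2$. Declare $\tau$ open if $y_\tau$ is not absorbed. The selectors of a faulty $a\in A$ have an unused place, and the task of a faulty element of $B\cup C$ is not hidden. Hence $f\le\Delta/2$. ∎

The algorithm below rests on the fact that the feasible contents of a regular task form a transversal matroid. Knapsack constraints that define matroids go back to Wolsey (1975). We prove directly what we need.

**Theorem 2.** *Instances with no critical task can be solved in polynomial time, even with stretch factors in binary. This includes all $H$-instances when $H$ has no critical vertex.*

*Proof.* Passing from a task to its image in $H$ can only enlarge $S(y)$ and $P(y)$. So $\mu$ cannot increase, while $r$ and the $m_j$ cannot decrease. A critical task therefore has a critical image, and the second statement follows from the first.

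We use three properties that hold in every instance.

**(a)** *A narrow task contains at most one task.* Two contained tasks would have disjoint spans, form a pair, or be nested. These give respectively $6\mu\le\lambda$, $P(y)\ne\emptyset$, or $9\mu\le\lambda$.

**(b)** *A regular task $y$ is neither paired nor hidden, and no task inside it contains another.* The first part holds because (C3) fails. Because (C1) fails,
$$3\max S(y)+3(r-1)\mu\le m_1+\dots+m_r\le\lambda<3(r+1)\mu .$$
Thus $\max S(y)<2\mu$, which excludes nesting inside $y$.

Give a regular task $y$ *slots* numbered $1,\dots,\min(r,n)$. An in-neighbour $x$ may use slot $j$ if $3\alpha(x)j\le\lambda$.

**(c)** *A set $Z$ of in-neighbours of a regular task $y$ can be scheduled inside $y$ if and only if its members can be given distinct slots.*

A task in slot $j$ has length at most $m_j$. Since (C1) fails, tasks in distinct slots fit one after another.

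Conversely, suppose that $Z$ is scheduled inside $y$. If the schedule uses a pair of factor $s$, then $6s\le\lambda<4s+3\mu$, since (C2) fails. So $Z$ consists of these two tasks, and they also fit one after another. Together with (b), this shows that $Z$ always fits sequentially. List it as $x_1,x_2,\dots$ by non-increasing factor. Then $3\alpha(x_j)j\le\lambda$, so $x_j$ may use slot $j$.

**Algorithm:** build a graph $F$ whose vertices are the narrow tasks and the slots. Its edges are:

- each edge $xx'$ between narrow tasks, with weight $2\alpha(x)$;
- each arc $x\to x'$ between narrow tasks, with weight $3\alpha(x)$;
- an edge of weight $3\alpha(x)$ from each narrow task $x$ to each slot it may use.

By (a), (b) and (c), every schedule gives a matching of $F$ whose weight is its gain. Conversely, every matching gives a schedule with that gain. By (1), it suffices to compute a maximum weight matching (Edmonds 1965). ∎

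Call a class of instances *hard* if it is NP-hard to approximate within some constant greater than one and, under ETH, has no $2^{o(n)}$-time algorithm.

**Corollary 1.** *For every pattern $H$, the class of $H$-instances is hard if $H$ has a critical vertex, and polynomial otherwise. In particular, for fixed non-empty sets of factors, each class below is polynomial under the stated condition and hard otherwise.*

1. *Arbitrary graphs with factors in $S$: every element of $S$ is less than $4\min S$.*
2. *Bipartite graphs with factors in $S$: every element of $S$ is less than $6\min S$.*
3. *1-stage bipartite graphs with factors in $S_X$ on $X$ and in $S_Y$ on $Y$: every $\lambda\in S_Y$ satisfies*
$$\sum_{j\ge1}\max\{3s:\ s\in S_X,\ 3sj\le\lambda\}\le\lambda,\qquad\text{where }\max\emptyset=0 .$$
4. *Quasi split graphs with factor $s$ on $X$ and factors in $S_Y\subseteq[3s,\infty)$ on $Y$: every $\lambda\in S_Y$ satisfies $\lambda/s\in[3,4)\cup[6,7)$.*

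*Proof.* The first sentence combines Theorems 1 and 2.

1. Take the pattern on $S$ with all loops and all possible arcs. A vertex is wide exactly when its factor is at least $4\min S$, and it then satisfies (C3).
2. Take two copies of $S$ with all possible links between them. Every $P(y)$ is empty. So a vertex is wide exactly when its factor is at least $6\min S$, and it then satisfies (C3).
3. Take disjoint copies of $S_X$ and $S_Y$, with all possible arcs from the first to the second. Only vertices of $S_Y$ can be wide, and only (C1) can hold for them. The displayed inequality is automatic for a narrow vertex.
4. Take a vertex of factor $s$ with a loop and an arc to each element of $S_Y$. Only (C2) can hold at a wide vertex, and it holds exactly for $\lambda/s\in[4,6)\cup[7,\infty)$. To make the instances of Case 2 quasi split, add one $X$-task adjacent to all $X$-tasks. The optimum increases by between $0$ and $3s$, so the linear gap survives. For the ETH bound, start from $90s+1$ disjoint copies of the matching instance. A negative input then forces $\Delta>3s$. ∎

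Complexity is thus not monotone in the stretch factors. In item 3 with $S_X=\{4,5\}$ and $S_Y=\{\lambda\}$, the problem is polynomial for $\lambda\le23$ and for $\lambda\in[27,35]\cup[42,47]\cup[57,59]$. It is hard for every other $\lambda$.

The instances of Theorem 1 have many critical tasks. With a single one, binary factors already encode Subset Sum on a star (Darties et al. 2016). For unary factors the answer is different.

**Theorem 3.** *Fix $k\ge1$. With stretch factors in unary, $1|\alpha,G_c|C_{max}$ on instances with at most $k$ critical tasks is equivalent to Exact Matching under deterministic polynomial-time Turing reductions. In particular, it is solvable in randomized polynomial time.*

*Proof.* **From Exact Matching.** Let $\Gamma$ be a graph on vertex set $V$. We seek a perfect matching with $\rho$ red edges and $\beta=|V|/2-\rho$ blue edges. We may assume that $\rho$ and $\beta$ are positive integers, since the other cases are polynomial.

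Replace each edge $e=uv$ by a path $u\,e_1e_2e_3e_4\,v$. The perfect matchings of the resulting graph $\Gamma'$ correspond to those of $\Gamma$, with $e$ selected exactly when $e_2e_3$ is.

Put $s=|V|$ and $s'=3s+1<4s$. Give factor $s'$ to $e_2,e_3,e_4$ for every blue edge $e$, and factor $s$ to all other vertices of $\Gamma'$. Add a task $y$ of factor $\lambda=4(\rho s+\beta s')$, with arcs from every $e_2$ and $e_3$. All tasks except $y$ are narrow.

In any schedule, the pairs and containments within $\Gamma'$ form a matching $M$. Let $w(M)$ be its weight, defined as in Theorem 2. The edges of $M$ and the unmatched tasks of $\Gamma'$ are called *blocks*. Let $t\le\lambda$ be the total length of the blocks inside $y$. The gain is $w(M)+t$.

Put $\pi=s$ on the tasks of factor $s$. For blue $e$, put $\pi(e_2)=\pi(e_4)=2s$ and $\pi(e_3)=2s'-2s$. All these values are positive, and every link $xx'$ of $\Gamma'$ has weight $\pi(x)+\pi(x')$. So the gain is at most $\sum_x\pi(x)+\lambda$, with equality exactly when $M$ is perfect and $t=\lambda$.

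In the case of equality, $y$ contains only pairs $e_2e_3$, say $\rho'$ red ones and $\beta'$ blue ones. We have $\rho's+\beta's'=\rho s+\beta s'$. Since $s'\equiv1\pmod s$ and $0\le\beta,\beta'<s$, this gives $\beta'=\beta$ and then $\rho'=\rho$. So $\Gamma$ has the required matching. Conversely, such a matching attains equality.

**To Exact Matching.** In a schedule, call a task *active* if it is critical and contains at least two tasks. By (a) and (b), a task containing an active task is itself active. The active tasks therefore form a forest $R$ under containment.

Enumerate the at most $(k+1)^k$ candidates for $R$. Keep those in which every task has an arc to each of its ancestors, and every residual capacity
$$c_y=\alpha(y)-\sum_{y'\text{ child of }y}3\alpha(y')$$
is non-negative.

Call a task *ordinary* if it is neither regular nor in $R$. If $R$ is the active forest of a schedule, each ordinary task contains at most one task, which is also ordinary. So the ordinary tasks outside regular tasks form blocks of three kinds: a single task, a pair, or one task containing another.

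Build $F$ as in Theorem 2, using the ordinary tasks in place of the narrow ones. For each $y\in R$, consider every possible block whose tasks all have arcs to $y$ and to the ancestors of $y$. Add an edge labelled $y$ for this block. It joins the two tasks of the block, or joins its single task to a new vertex. Its *weight* is the sum of $3\alpha(x)$ over the tasks $x$ of the block, and its *load* is the length of the block.

By (b) and (c), a schedule with active forest $R$ gives a matching in which the edges labelled $y$ have total load at most $c_y$, for each $y\in R$. Conversely, such a matching gives a valid schedule: run the children of $y$ and the blocks labelled $y$ sequentially inside $y$, and treat the unlabelled edges as before. In both directions, the gain is the weight of the matching plus the total length of the non-root tasks of $R$.

It remains to maximize the weight of a matching under at most $k$ load bounds, for which the steps are standard. Add a copy of the graph with zero weights and loads, and join each vertex to its copy by a zero edge. The matchings of the first graph are exactly the restrictions of the perfect matchings of this doubled graph.

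The weight and the loads of any matching are less than $W=1+3\sum_t\alpha(t)$. Encode them as the digits of one integer in base $W$, so that codes add along a matching. Replace an edge of code $z$ by a path of $2z+3$ edges. Colour $z$ of its odd-numbered edges red and all its other edges blue. A perfect matching uses either all odd-numbered or all even-numbered edges of each path.

One Exact Matching query now decides whether a given weight and load vector is attained. There are at most $W^{k+1}$ vectors to try. A matching attaining the best feasible one is recovered by deleting edges one at a time. ∎

On quasi split graphs the unary assumption is unnecessary, and the equivalence starts at two long tasks.

**Theorem 4.** *Fix $k$, and consider quasi split graphs with $|Y|\le k$ and stretch factors in binary.*

1. *For $k=1$, the problem is solvable in deterministic polynomial time.*
2. *For $k\ge2$, it is equivalent to Exact Matching under deterministic polynomial-time Turing reductions.*
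3. *A randomized algorithm finds the optimal makespan with probability at least $2/3$ in $O(n^{k+4})$ arithmetic operations.*
4. *For $k\ge3$ and $\varepsilon>0$, SETH excludes time $O(n^{k-1-\varepsilon})$. Randomized SETH excludes it for randomized algorithms.*

*Proof.* As in Giroudeau et al. (2016), divide all factors by the common factor of $X$ and round down. This preserves the feasible contents of each long task and scales all gains equally. The blocks are now singles of length $3$ and pairs of length $4$.

**One long task:** let $Y=\{y\}$. A block is *eligible* if all its tasks have arcs to $y$. For a matching $M$ on $X$, let $p(M)$ count its eligible pairs and let $u(M)$ count its eligible unmatched tasks. If blocks of total length $t\le\alpha(y)$ are placed in $y$, the gain is $2|M|+t$.

We use a theorem of El Maalouly et al. (2025). In an edge-weighted graph, a perfect matching whose weight is the $\ell$-th smallest among the distinct weights of perfect matchings can be found deterministically in time $n^{O(\ell)}$. Negating the weights gives the same for the $\ell$-th largest.

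Enumerate a size $j$ and a set $D$ of at most five disjoint eligible blocks. Consider the matchings of size $j$ that have every member of $D$ as a block. They correspond to perfect matchings after we delete the tasks of $D$ and add the appropriate number of dummy vertices, each adjacent to all remaining tasks. Up to constants, $p$ and $u$ are sums of edge weights in this graph.

For each of the objectives $p$, $u$ and $\phi=4p+3u$, compute matchings attaining its six largest distinct values, or all its values if there are fewer. For each matching found, fill $y$ optimally by trying all numbers of pairs and singles. Return the best schedule.

To prove optimality, take an optimal schedule with matching $M$. Suppose that $y$ contains $p_0$ pairs and $u_0$ singles, and put $t=4p_0+3u_0$ and $j=|M|$. It suffices to show that some computed matching of size $j$ has eligible blocks of total length exactly $t$.

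If $u_0\le2$, take those singles as $D$ and maximize $p$. If $p_0\le1$, take the $p_0$ pairs as $D$ and maximize $u$. Otherwise, let $D$ consist of two of the pairs and three of the singles, so that $t\ge17$. Let $\phi^*$ be the maximum of $\phi$ for this $D$.

- Suppose that $\phi^*\ge t+6$. The subset sums of the lengths in $D$ include $6,\dots,11$. Adding a block of length $3$ or $4$ extends this interval by that length. So the eligible blocks of a maximizer realize every integer in $[6,\phi^*-6]$, including $t$.
- Suppose that $\phi^*\le t+5$. Since $\phi(M)\ge t$, the algorithm finds some $M'$ with $\phi(M')=\phi(M)$. The difference $\phi(M)-t$ is a sum of threes and fours, so it is $0$, $3$ or $4$. Take all eligible blocks of $M'$, omitting one member of $D$ if necessary.

**Two or more long tasks:** apply the second reduction of Theorem 3 with every long task as a root of $R$. Weights and loads of matchings are at most $3n$, so the reduction is polynomial.

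For the converse, let $\Gamma$ have its edges coloured with $k$ colours. Let non-negative targets $t_i$, one per colour, sum to $|V(\Gamma)|/2$. We may assume that every colour with a positive target occurs. Let $X$ consist of the subdivided graph $\Gamma'$ and two more tasks $h,h'$, all of factor $1$. Join $h$ to every other $X$-task, so that $h'$ has no neighbour but $h$. For each $t_i>0$, create a long task of factor $4t_i$, with arcs from $e_2$ and $e_3$ for every edge $e$ of colour $i$. This graph is quasi split.

A schedule without idle time exists exactly when all $X$-tasks can be paired so that the long task of colour $i$ contains $t_i$ pairs $e_2e_3$, for every $i$. The pair $hh'$ is forced. So the condition says that $\Gamma$ has a perfect matching with at least $t_i$ edges of each colour $i$. As the targets sum to $|V(\Gamma)|/2$, it then has exactly $t_i$. Two colours give Exact Matching.

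**Algorithm:** for item 3 we use the Pfaffian method (see Camerini et al. 1992). Take the doubled graph from Theorem 3 with $R=Y$, which has $O(n)$ vertices. Give an edge $e$ of weight $w$ the monomial $\xi_ez_0^{w}$, multiplied by $z_y^{\ell}$ if it has label $y$ and load $\ell$. Form the skew-symmetric adjacency matrix, adding the monomials of parallel edges.

In its Pfaffian, the coefficient of $z_0^w\prod_y z_y^{\ell_y}$ is a polynomial of degree $O(n)$ in the $\xi_e$. It is non-zero exactly when some perfect matching has that weight and those loads, because distinct matchings give distinct monomials.

Choose the $\xi_e$ at random in a sufficiently large prime field of size $\Theta(n)$. By the Schwartz–Zippel lemma, the coefficient of a fixed optimal vector stays non-zero with probability at least $2/3$. Each of the at most $k+1$ remaining variables has degree at most $3n$. Evaluate the Pfaffian on a grid of at most $(3n+1)^{k+1}$ points, using $O(n^3)$ operations per point, and interpolate one variable at a time. Among the non-zero coefficients with feasible loads, the largest weight gives the optimal gain.

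**Tightness:** Abboud et al. (2022) proved that under SETH, for every $\eta>0$, there is a $\delta>0$ such that Subset Sum with $N$ items and target $K$ cannot be solved in time $O(K^{1-\eta}2^{\delta N})$.

Take such an instance, with all items at most $K$. Put $d=k-1$ and $Q=\lfloor K^{1/d}\rfloor+1$, and write each item with $d$ digits in base $Q$. A subset sums to $K$ exactly when its digit sums $t_0,\dots,t_{d-1}$, which lie in $[0,NQ)$, satisfy $\sum_i t_iQ^i=K$. Given the earlier entries, $t_i$ is determined modulo $Q$. So there are at most $N^d$ candidate vectors, and they are easily listed.

Let $\Gamma$ have one cycle of length $2dQ$ for each item. For each $i<d$, give colour $i$ to as many odd-numbered edges of this cycle as the $i$-th digit of the item. Give all other edges colour $d$. A perfect matching selects a subset of the items, namely those whose cycles use their odd-numbered edges. Its first $d$ colour counts are the digit sums of that subset.

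For each candidate vector, put $t_d=NdQ-\sum_{i<d}t_i$ and apply the construction above with $k$ colours. Each resulting instance has $O(NQ)$ tasks and links. We may assume that $\varepsilon\le1$. An $O(n^{d-\varepsilon})$-time scheduling algorithm would then solve Subset Sum in time $K^{1-\varepsilon/d}(N\log K)^{O(d)}$, a contradiction. The same reduction applies to randomized algorithms after error reduction. ∎

## References

Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. (2022), 'SETH-based lower bounds for Subset Sum and Bicriteria Path', *ACM Transactions on Algorithms* 18(1).

Camerini, P. M., Galbiati, G. and Maffioli, F. (1992), 'Random pseudo-polynomial algorithms for exact matroid problems', *Journal of Algorithms* 13, 258–273.

Darties, B., Giroudeau, R., König, J.-C. and Simonin, G. (2016), 'Some complexity and approximation results for coupled-tasks scheduling problem according to topology', *RAIRO Operations Research* 50, 781–795.

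Du, Y. (2026), 'Bipartite Exact Matching in P', arXiv:2604.01571.

Dyer, M. E. and Frieze, A. M. (1986), 'Planar 3DM is NP-complete', *Journal of Algorithms* 7, 174–184.

Edmonds, J. (1965), 'Maximum matching and a polyhedron with 0,1-vertices', *Journal of Research of the National Bureau of Standards* 69B, 125–130.

El Maalouly, N., Haslebacher, S., Taubner, A. and Wulf, L. (2025), 'On finding ℓ-th smallest perfect matchings', *Proceedings of ESA 2025*.

Garey, M. R. and Johnson, D. S. (1979), *Computers and Intractability*, Freeman.

Giroudeau, R., König, J.-C., Darties, B. and Simonin, G. (2016), 'Bounds and approximation results for scheduling coupled-tasks with compatibility constraints', *Proceedings of PMS 2016*, 94–97. arXiv:1706.02200.

Goel, D. (2026), 'Deterministic Exact Matching in subexponential time', arXiv:2612.04427.

Impagliazzo, R., Paturi, R. and Zane, F. (2001), 'Which problems have strongly exponential complexity?', *Journal of Computer and System Sciences* 63, 512–530.

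Kann, V. (1991), 'Maximum bounded 3-dimensional matching is MAX SNP-complete', *Information Processing Letters* 37, 27–35.

Lenstra, J. K., Shmoys, D. B. and Tardos, É. (1990), 'Approximation algorithms for scheduling unrelated parallel machines', *Mathematical Programming* 46, 259–271.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987), 'Matching is as easy as matrix inversion', *Combinatorica* 7, 105–113.

Orman, A. J. and Potts, C. N. (1997), 'On the complexity of coupled-task scheduling', *Discrete Applied Mathematics* 72, 141–154.

Papadimitriou, C. H. and Yannakakis, M. (1982), 'The complexity of restricted spanning tree problems', *Journal of the ACM* 29, 285–309.

Petrank, E. (1994), 'The hardness of approximation: gap location', *Computational Complexity* 4, 133–157.

Shapiro, R. D. (1980), 'Scheduling coupled tasks', *Naval Research Logistics Quarterly* 27, 489–498.

Wolsey, L. A. (1975), 'Faces for a linear inequality in 0–1 variables', *Mathematical Programming* 8, 165–178.
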